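# Exact Minimax Risk and Polynomial-Time Estimation for Weak Factor Models with Instrumented Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the common component of a weak factor model can be recovered when loadings move with observed instruments, with latent shocks, or with both. Factors and loadings are mean-zero, mutually independent, and known linear functions of independent innovations with bounded fourth moments. Errors are Gaussian with known covariance. We require that, relative to the errors, the largest eigenvalue of the covariance of the stacked common component is $o(\log^{-3}n)$, where $n$ counts the innovations. Instruments, dynamics, missing cells and the number of factors are otherwise unrestricted. The minimax relative mean squared error is $1-\rho+o(1)$, where $\rho$ comes from an explicit matrix fixed point. One singular value decomposition and one convex program attain it, with no starting value and no eigenvalue gap. Squared autocovariances of a factor and of its loadings determine exactly when $\rho>0$.

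## 1 Introduction

Factor analysis separates what the units of a panel share from what is particular to each. The task is hardest when factors are weak and loadings move over time. Kelly, Pruitt, and Su (2019), henceforth KPS, bring additional data to it through the model

$$x_{i,t}=\beta_{i,t}^\top f_t+e_{i,t},\qquad \beta_{i,t}^\top=c_{i,t}\Gamma+\eta_{i,t}. \tag{1}$$

There are $N$ units, $T$ dates and $K$ factors. The row $c_{i,t}$ holds $L$ instruments, and $\eta_{i,t}$ is the part of the loading that they miss. Their Instrumented Principal Component Analysis (IPCA) fits $\Gamma$ and $\{f_t\}$ by least squares.

KPS argue that instruments extract more from a panel than static principal components (PCA) or latent loading processes do. Their asymptotics cannot measure the gain, because with strong factors PCA and IPCA estimate $f_t$ at the same rate.[1] Weak factors do separate the methods, and raise two questions. How much can any estimator recover from a given history of instruments? And can that amount be reached in polynomial time, given that least squares is nonconvex? We answer both under the conditions listed in the abstract, which are Assumptions 1 and 2 below.

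**Risk:** Our target is the common component $\chi_{i,t}=\beta_{i,t}^\top f_t$, which needs no rotational normalization. The largest share of its variance that an estimator can be guaranteed to recover is $\rho+o(1)$, and Gaussian innovations are least favorable (Theorem 2).

For a concrete case, take one serially independent factor with unit variance, unit error variances, and $\eta=0$. Let $\Gamma$ have covariance $\Lambda$. Stack the instruments in $C_t$ and put $A_t=\Lambda^{1/2}C_t^\top C_t\Lambda^{1/2}$. Then

$$\rho=\frac{\sum_t q_tr_t}{\sum_t\operatorname{tr}A_t},\qquad q_t=\frac{r_t}{1+r_t},\qquad r_t=\operatorname{tr}A_t\Big[I-\Big(I+\sum_{t'}q_{t'}A_{t'}\Big)^{-1}\Big], \tag{2}$$

evaluated at the largest solution. The $A_t$ need not commute, be invertible, or have any limit.

**Estimation:** We form the instrument-managed portfolios, rescale them by explicit weights, and keep the singular vectors whose singular values are near or above one. A convex least squares problem then combines them (Theorem 1). The number of retained vectors may diverge. This allows for loadings that forget their past, in which case no single vector need describe the whole sample.

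**Relation to earlier work:** The weak-factor threshold for PCA is due to Baik, Ben Arous, and Péché (2005), Paul (2007) and Onatski (2012). Exact Bayes risks are known for homogeneous low-rank matrices (Miolane 2017) and for block or convergent variance profiles (Behne and Reeves 2022; Guionnet et al. 2022). Rossetti and Reeves (2025) cover interactions that admit a finite-dimensional approximation, and leave computation open. These papers also handle specified non-Gaussian priors, whereas we treat the worst case.

Montanari and Venkataramanan (2021) give efficient estimators in the homogeneous case, starting from outlying eigenvectors. Bandeira et al. (2024) locate outliers of low-rank perturbations of general Gaussian matrices. Closest to us, Zhang and Mondelli (2024) find the Bayes risk for one static factor with separable error covariance. They also propose a weighted singular value decomposition, whose guarantees rest on a conjectured spectral gap.

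With moving instruments the common component is generally not a low-rank matrix, and no fixed basis diagonalizes the problem. Our formula and estimator need neither property. In the model of Zhang and Mondelli with Gaussian priors, the estimator attains the Bayes risk for the whitened signal without the gap condition.[2]

[1] See Bai (2003) and Fan, Liao, and Wang (2016) for static loadings. Chen, Roussanov, and Wang (2023) and Choi and Yuan (2025) develop strong-factor inference with moving instruments.

[2] Several tools are borrowed. The comparison with free probability and the smallness of crossing pairings come from Bandeira, Boedihardjo, and van Handel (2023). Equation (5) is the matrix Dyson equation (Helton, Rashidi Far, and Speicher 2007), and our Fock space inequalities follow Lehner (1999). The matrix $D-X$ below is a Bethe Hessian in the sense of Saade, Krzakala, and Zdeborová (2014). The series in Appendix B.2 is modeled on approximate message passing (Bayati and Montanari 2011). The integration in Section 5.2 follows Deshpande and Montanari (2014).

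## 2 The Data Generating Process

### 2.1 Bilinear Panels

Let $a$ range over the observed cells $(i,t)$, and treat the instruments as fixed. Suppose the factor path is linear in a vector of innovations $\xi$, and that $\Gamma$ and the path of $\eta$ are linear in another vector $\gamma$. Then (1) takes the form

$$x_a=\chi_a+e_a,\qquad \chi_a=\xi^\top b_a\gamma. \tag{3}$$

We call the deterministic matrices $\{b_a\}$ the *design*. They are known and not all zero. Multiplying the data by a known matrix preserves the form (3), so a known nonsingular error covariance can be normalized to the identity. Risk is measured after this normalization.

Write $\theta=(\xi,\gamma)\in\mathbb R^n$ and

$$B_a=\begin{pmatrix}0&b_a\\ b_a^\top&0\end{pmatrix},\qquad \mathcal S(Y)=\sum_aB_aYB_a,\qquad S=\mathcal S(I),\qquad D=I+S,\qquad \tau=\operatorname{tr}S.$$

Thus $\chi_a=\frac12\theta^\top B_a\theta$. The map $\mathcal S$ preserves the semidefinite order and is self-adjoint for $\langle Y,Z\rangle=\operatorname{tr}Y^\top Z$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Rescaled matrices and vectors are written

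$$\tilde Y=D^{-1/2}YD^{-1/2},\qquad \bar u=D^{1/2}u.$$

### 2.2 Specific Assumptions

**Assumption 1** (Innovations and errors)**.** *The coordinates of $\theta$ are independent, with mean zero, variance one, and fourth moments at most a fixed $\bar m\ge3$. The errors $e_a$ are independent standard normal variables, independent of $\theta$.*

It follows that $\mathbb E|\chi|^2=\tau/2$. Define $v^2=2\|\operatorname{Cov}(\chi)\|$. This is the norm of the Gram matrix of the $B_a$, so

$$\sum_a\langle B_a,Y\rangle^2\le v^2\|Y\|_F^2\quad\text{for all }Y. \tag{4}$$

**Assumption 2** (Diffuse common component)**.** *Along the sequence of designs, $v^2\log^3n\to0$.*

In words, no combination of cells chosen before seeing the data has an appreciable common part. In the IPCA example of Section 6, it suffices that the factor's eigenvalue be of smaller order than $\min(L,N)/\log^3 n$. The assumption excludes pervasive factors, and a fixed number of instruments carrying a nonvanishing signal. It places no bound on $\|S\|$, so $T/L$ may diverge.

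All limits are taken along an arbitrary sequence satisfying both assumptions, with tuning constants fixed. They are therefore uniform over the laws in Assumption 1. The relative risk of an estimator is

$$\mathcal R(\hat\chi)=\mathbb E|\hat\chi-\chi|^2\big/\,\mathbb E|\chi|^2.$$

### 2.3 The Recoverable Share

For $\alpha\in[0,1]$, start from $V^{(0)}=0$ and iterate $V^{(d+1)}=(D-\alpha^2\mathcal S(V^{(d)}))^{-1}$. By induction, the iterates are block diagonal, bounded by $I$, and increasing in both $d$ and $\alpha$. Their limit satisfies

$$V_\alpha^{-1}+\alpha^2\mathcal S(V_\alpha)=D,\qquad D^{-1}\preceq V_\alpha\preceq I, \tag{5}$$

and $V_\alpha\uparrow V_1$ as $\alpha\uparrow1$. Define

$$Q=I-V_1,\qquad \rho=\langle Q,\mathcal S(Q)\rangle/\tau\in[0,1]. \tag{6}$$

Equivalently, $Q$ is obtained by iterating the monotone map

$$\Psi(Y)=I-(I+\mathcal S(Y))^{-1}$$

from $Y=I$. Hence $Q$ is its largest fixed point, and it dominates every $Y$ with $0\preceq Y\preceq\Psi(Y)$.

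Let $\rho(s)$ be the value of (6) for the design $\{\sqrt s\,b_a\}$. The following bound is proved in Appendix A.1.

**Lemma 1** (Continuity)**.** *For every design, $\rho(s)$ is nondecreasing, and $\rho(1+h)-\rho(1)\le4h^{1/3}$ for $0\le h\le1$.*

## 3 Estimation

### 3.1 Estimation as Optimization

The data enter through the matrix $X=\sum_ax_aB_a$. In the setting of (2), the rows of its off-diagonal block are the managed portfolios $x_t^\top C_t\Lambda^{1/2}$. For a symmetric $n\times n$ matrix $M$, define fitted values

$$\chi_a[M]=\tfrac12\langle\tilde B_a,M\rangle.$$

The true common component is $\chi[\bar\theta\bar\theta^\top]$. Fix a tuning constant $\omega\in(0,1/2)$.

*Step 1: Split.* Draw an independent standard normal vector $z$ and set

$$x'=\frac{x+\omega^{1/2}z}{\sqrt{1+\omega}},\qquad x''=\frac{x-\omega^{-1/2}z}{\sqrt{1+\omega}}.$$

Both panels follow (3) with the reduced design $b_a/\sqrt{1+\omega}$. Their errors are $e'$ and $\omega^{-1/2}e''$, where $e'$ and $e''$ are independent standard normal vectors.[3] The next two steps use the reduced design throughout.

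*Step 2: Decompose.* Compute $\tilde X$ from $x'$. Let $\Pi$ project on its eigenvectors with eigenvalues at least $1-\omega^8$, and put

$$\Omega=\omega^4I+(I-\Pi)+\sum_a\tilde B_a\Pi\tilde B_a.$$

*Step 3: Fit.* Solve

$$\hat M\in\arg\min_{M\in\mathcal M}|x''-\chi[M]|^2,\qquad \mathcal M=\{M\succeq0:\operatorname{tr}\Omega M\le\omega^3\tau\}, \tag{7}$$

and report $\hat\chi_\omega=\sqrt{1+\omega}\,\chi[\hat M]$.

The first term of $\Omega$ bounds the size of $M$, and the second keeps it near the retained eigenvectors. The third rules out directions in which those eigenvectors could fit noise.

[3] On splitting Gaussian data by added noise, see Rasines and Young (2023).

### 3.2 Numerical Method and Practical Issues

Step 2 is a singular value decomposition of the off-diagonal block of $\tilde X$. Step 3 minimizes a convex quadratic over the semidefinite cone with one linear constraint. Solving it to additive accuracy $\omega\tau$ suffices for the results below. The procedure therefore takes time polynomial in $n$ and the number of cells. The powers of $\omega$ were chosen to keep the proofs short, and we make no claim about tuning in small samples.

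## 4 Attainable Risk

We show that $\Pi$ has low rank, and that its range nearly contains a vector with the right fit. Decompose

$$X=P+W,\qquad P=\sum_a\chi_aB_a,\qquad W=\sum_ae_aB_a.$$

### 4.1 The Spectrum

Let $\ell_a$ be the creation operators on the full Fock space with one letter for each cell, so that $\ell_a^*\ell_{a'}=1\{a=a'\}$. Put

$$\mathcal L=\sum_aB_a\otimes\ell_a,\qquad W_{\rm free}=\mathcal L+\mathcal L^*.$$

Write $\mathsf E$ for compression to the vacuum vector and $\operatorname{Tr}=\operatorname{tr}\circ\,\mathsf E$. This is a trace on the algebra generated by matrices and $W_{\rm free}$. Its moments are given by Wick's formula restricted to noncrossing pairings (Nica and Speicher 2006).

Since $\mathcal L^*\mathcal L=S$,

$$D\pm W_{\rm free}=(I\pm\mathcal L)^*(I\pm\mathcal L)\succeq0.$$

So the spectral measure $\nu$ of $\tilde W_{\rm free}$ under $\operatorname{Tr}$, which is symmetric, is supported in $[-1,1]$.

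**Proposition 1** (Spectrum of the Weighted Portfolios)**.** *Under Assumptions 1 and 2:*

*(a) $\int\lambda^2(1-\lambda^2)^{-1}d\nu\le\tau$.*

*(b) $\log\det D+\frac12\int\log(1-\lambda^2)\,d\nu=\frac\tau2\int_0^1(1-\rho(s))\,ds$.*

*(c) If $g$ is Lipschitz and $g(\lambda)/\lambda^2$ extends smoothly to zero, then $\mathbb E\operatorname{tr}g(\tilde X)=\int g\,d\nu+o(\tau)$.*

The proof is in Appendix B.1. We also use the following published result.

**Lemma 2** (Bandeira, Boedihardjo, and van Handel 2023, Theorem 2.1)**.** *Let $Z=Z_0+\sum_ae_aZ_a$ with deterministic symmetric $n\times n$ coefficients, and let $Z_{\rm free}=Z_0\otimes1+\sum_aZ_a\otimes(\ell_a+\ell_a^*)$. Put $\sigma_Z^2=\|\sum_aZ_a^2\|$, and let $v_Z^2$ be the norm of the Gram matrix of the $Z_a$. For a universal $C$ and all $y\ge0$, with probability at least $1-\exp(-y^2)$,*

$$\lambda_{\max}(Z)\le\sup\operatorname{spec}(Z_{\rm free})+C\{(v_Z\sigma_Z)^{1/2}\log^{3/4}n+v_Zy\}.$$

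### 4.2 A Near-Eigenvector

The next proposition is the main technical step, and it serves both the upper and the lower bound. The vector it constructs depends on the true $\theta$. It is used only in the analysis.

**Proposition 2** (Near-Eigenvector)**.** *Under Assumptions 1 and 2, $\mathbb E|\tilde X\bar\theta|^2\le2\tau+o(\tau)$. Moreover, for fixed $\alpha,\varepsilon\in(0,1)$ there is a vector $u=u(\theta,e)$ such that:*

*(a) $\mathbb E|\bar u|^2\le3\tau+o(\tau)$.*

*(b) $\mathbb E|(I-\alpha\tilde X)\bar u-\alpha(1-\alpha)\tilde X\bar\theta|^2\le\varepsilon^2\tau+o(\tau)$.*

*(c) $\mathbb E|\chi[\bar u\bar u^\top]-\chi|^2\le\frac\tau2\{1-\rho+4(1-\alpha)\}+o(\tau)$.*

*(d) $\mathbb E\|\sum_a\tilde B_a\bar u\bar u^\top\tilde B_a\|_F^2\le\tau+o(\tau)$.*

The proof is in Appendix B.2. For $\alpha$ near one, part (b) says that $\bar u$ is nearly an eigenvector of $\tilde X$ with eigenvalue one.

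### 4.3 Risk of the Estimator

**Theorem 1** (Attainment)**.** *Under Assumptions 1 and 2, for each fixed $\omega\in(0,1/2)$,*

$$\mathcal R(\hat\chi_\omega)\le1-\rho+C\omega^{1/3}+o(1),$$

*where $C$ depends only on $\bar m$.*

*Proof.* We work in the reduced design. By Lemma 1 this lowers $\rho$ by at most $4\omega^{1/3}$. Let $\delta=\omega^8$.

*Feasibility.* Apply Proposition 1(c) to the function that rises linearly from zero at $1-2\delta$ to one at $1-\delta$ and is constant elsewhere. With part (a), this gives

$$\mathbb E\operatorname{rank}\Pi\le16\delta\tau+o(\tau).$$

Take $u$ from Proposition 2, applied to $x'$. By Cauchy–Schwarz and part (d),

$$\mathbb E\sum_a\bar u^\top\tilde B_a\Pi\tilde B_a\bar u\le4\omega^4\tau+o(\tau).$$

On the range of $I-\Pi$ we have $I-\alpha\tilde X\succeq\delta I$. Part (b) then gives

$$\mathbb E|(I-\Pi)\bar u|^2\le\delta^{-2}\{4(1-\alpha)^2+2\varepsilon^2\}\tau+o(\tau).$$

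Choose $1-\alpha=\varepsilon=\omega^{10}/3$. Adding part (a), we get $\mathbb E\,\bar u^\top\Omega\bar u\le8\omega^4\tau+o(\tau)$. By Markov's inequality, $\bar u\bar u^\top\in\mathcal M$ except on an event of probability at most $8\omega+o(1)$.

*Noise.* Condition on $(\theta,e')$, which fixes $\Pi$. We have $\tilde{\mathcal L}^*\tilde{\mathcal L}=\sum_a\tilde B_a^2\preceq I$ and $\tilde{\mathcal L}^*\Pi\tilde{\mathcal L}=\sum_a\tilde B_a\Pi\tilde B_a$. Hence, for every vector $y$,

$$|\langle y,\tilde W_{\rm free}\,y\rangle|\le2|y|\,|\Pi\tilde{\mathcal L}y|+2|(I-\Pi)y|\,|y|\le2\omega^{-2}\langle y,\Omega y\rangle.$$

Let $\tilde W''=\sum_ae_a''\tilde B_a$. Apply Lemma 2 to $\pm\tilde W''-2\omega^{-2}\Omega$, for which $\sigma_Z\le1$ and $v_Z\le v$. By Assumption 2,

$$\pm\tilde W''\preceq2\omega^{-2}\Omega+\zeta I,\qquad \zeta\ge0,\quad\mathbb E\zeta=o(1).$$

Every $M\in\mathcal M$ has $\operatorname{tr}M\le\tau/\omega$. Therefore

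$$2|\langle e'',\chi[M]\rangle|=|\langle\tilde W'',M\rangle|\le(2\omega+\zeta/\omega)\tau.$$

*Conclusion.* The optimality of $\hat M$ now gives, for all $M\in\mathcal M$,

$$|\chi[\hat M]-\chi|^2\le|\chi[M]-\chi|^2+2\omega^{-1/2}(2\omega+\zeta/\omega)\tau.$$

Use $M=\bar u\bar u^\top$ when it is feasible and $M=0$ otherwise. Assumption 1 gives $\mathbb E\chi_a^4\le\bar m^2(\mathbb E\chi_a^2)^2$, so $\mathbb E|\chi|^4\le\bar m^2\tau^2$ by Minkowski's inequality. The infeasible event thus contributes at most $C\omega^{1/2}\tau+o(\tau)$. Proposition 2(c) completes the proof. □

## 5 Minimax Risk

In this section $\theta$ is standard normal, except where the supremum over laws is taken. We first bound the information in the panel from below, and then convert that bound into one on risk.

### 5.1 Information in the Panel

For any positive definite $\Phi=\Phi(x)$, compare the posterior of $\theta$ with the law $\text{Normal}(0,\Phi^{-1})$. Their relative entropy is nonnegative. This gives the bound of Barber and Agakov (2003) on the mutual information $\mathcal I(\theta;x)$:

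$$2\mathcal I(\theta;x)\ge\mathbb E\log\det\Phi-\mathbb E\,\theta^\top(\Phi-I)\theta. \tag{8}$$

The natural choice is $\Phi=D-X$, because $\mathbb E\,\theta^\top(S-X)\theta=\tau-2\mathbb E|\chi|^2=0$. That matrix may be indefinite. Proposition 2 shows that $\theta$ has negligible weight where it is substantially negative.

**Proposition 3** (Information Bound)**.** *Under Assumptions 1 and 2 with Gaussian $\theta$,*

$$2\mathcal I(\theta;x)\ge\frac\tau2\int_0^1(1-\rho(s))\,ds-o(\tau).$$

*Proof.* Fix $\delta\in(0,1/2)$ and let $\phi(\lambda)=\max(1-\lambda,\delta)$. Take $\Phi=D^{1/2}\phi(\tilde X)D^{1/2}$. Let $\mu$ be the expected spectral measure of $\tilde X$ at the vector $\tilde X\bar\theta$. Its mass is at most $2\tau+o(\tau)$. Since $\phi(\lambda)=1-\lambda+(\lambda-1+\delta)_+$, inequality (8) reads

$$2\mathcal I(\theta;x)\ge\log\det D+\mathbb E\operatorname{tr}\log\phi(\tilde X)-\int\frac{(\lambda-1+\delta)_+}{\lambda^2}\,d\mu. \tag{9}$$

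The spectrum of $\tilde X$ is symmetric, so $\log\phi$ may be replaced by its even part. That function is Lipschitz, equals $\frac12\log(1-\lambda^2)$ near zero, and dominates it on $(-1,1)$. By Proposition 1(b) and (c), the first two terms in (9) total at least $\frac\tau2\int_0^1(1-\rho(s))\,ds-o(\tau)$.

The last integrand is at most $8\delta$ outside the interval $[1+\delta,1/\delta]$, and at most one on it. It remains to show that this interval has $\mu$-measure $o(\tau)$.

Take $\lambda_0$ in the interval and set $\alpha=1/\lambda_0$. Project the vector in Proposition 2(b) on the eigenvalues within $\varepsilon$ of $\lambda_0$. There $|1-\alpha\lambda|\le\varepsilon$, so parts (a) and (b) give

$$\alpha^2(1-\alpha)^2\,\mu([\lambda_0-\varepsilon,\lambda_0+\varepsilon])\le8\varepsilon^2\tau+o(\tau).$$

At most $1/(\delta\varepsilon)$ such windows cover the interval. Its measure is therefore at most $C_\delta\,\varepsilon\tau+o(\tau)$. Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. □

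### 5.2 The Result for General Designs

**Theorem 2** (Exact Minimax Risk)**.** *Under Assumption 2,*

$$\inf_{\hat\chi}\ \sup\ \mathcal R(\hat\chi)=1-\rho+o(1),$$

*where the infimum is over all estimators and the supremum is over the laws in Assumption 1. The Bayes risk under Gaussian $\theta$ has the same value. The estimator $\hat\chi_\omega$ attains it when $\omega\to0$ slowly enough.*

*Proof.* Theorem 1 and a diagonal argument give the upper bound.

For the lower bound, let $m(s)$ be the minimum mean squared error for $\chi$ given $\sqrt s\,\chi+e$, with Gaussian $\theta$. It is nonincreasing and at most $\tau/2$. Guo, Shamai, and Verdú (2005) show that twice the mutual information at level $s$ equals $\int_0^sm$. Fix $h\in(0,1)$ and apply Proposition 3 to the design $\{\sqrt{1+h}\,b_a\}$:

$$\int_0^{1+h}m(s)\,ds\ge\frac\tau2\int_0^{1+h}(1-\rho(s))\,ds-o(\tau).$$

Theorem 1, applied at each $s$, and dominated convergence give

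$$\int_0^1m(s)\,ds\le\frac\tau2\int_0^1(1-\rho(s))\,ds+o(\tau).$$

Subtract, and use monotonicity and Lemma 1:

$$m(1)\ge\frac1h\int_1^{1+h}m(s)\,ds\ge\frac\tau2(1-\rho-4h^{1/3})-o(\tau).$$

Let $h\downarrow0$. □

Assumption 2 cannot simply be dropped. If $\chi_a=\xi_a\gamma_a$, then $\rho=0$, yet the estimator $x/2$ has relative risk $1/2$. We do not know whether the logarithm is needed.

### 5.3 Unknown Design

The number of factors, their strengths and their persistence can be selected from a finite list at no first-order cost.

**Corollary 1** (Selection)**.** *Suppose Assumptions 1 and 2 hold, and the true design belongs to a known list of $J$ designs with $\log(2J)=o(\tau)$. Then risk $1-\rho+C\omega^{1/3}+o(1)$ is attained with $J$ runs of the estimator.*

*Proof.* Make one additional split as in Step 1. Run the estimator on the first panel for every candidate, and select the fit closest to the second panel. Let $d_0$ and $d_*$ be the errors of the true candidate and of the selected one. Then

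$$|d_*|^2-|d_0|^2\le2\omega^{-1/2}\zeta\,|d_*-d_0|,$$

where $\zeta$ is the largest absolute value of at most $J$ conditionally standard normal variables. Hence $|d_*|\le|d_0|+2\omega^{-1/2}\zeta$, and $\mathbb E\zeta^2\le C\log(2J)=o(\tau)$. Apply Theorem 1 and Lemma 1. □

## 6 Applications

### 6.1 The Recovery Threshold

If different factors and their loadings use separate innovations, equation (5) separates across factors. So consider one factor, with $f=\Sigma^{1/2}\xi\in\mathbb R^T$ and loading vectors $\beta_t=Z_t\gamma$. Put $A_t=Z_t^\top Z_t$. For $Y=\operatorname{diag}(Y_1,Y_2)$, the two blocks of $\mathcal S(Y)$ are

$$\Sigma^{1/2}\operatorname{diag}_t(\operatorname{tr}A_tY_2)\,\Sigma^{1/2}\qquad\text{and}\qquad\sum_t(\Sigma^{1/2}Y_1\Sigma^{1/2})_{tt}\,A_t. \tag{10}$$

Setting $\Sigma=I$ gives (2). The Schur product theorem gives $v^2\le2\|\Sigma\|\max_t\|A_t\|$. Define the $T\times T$ matrix

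$$G_{t,t'}=\operatorname{tr}A_tA_{t'}=\|\operatorname{Cov}(\beta_t,\beta_{t'})\|_F^2,$$

and let $\Sigma\circ\Sigma$ be the entrywise square of $\Sigma$.

**Corollary 2** (Threshold)**.** *In this model, $\rho>0$ if and only if $\lambda_{\max}((\Sigma\circ\Sigma)G)>1$. If $\Sigma=I$ and every row sum of $G$ is at least $\lambda>1$, then*

$$\rho\ge\frac1{\|S\|}\Big(\frac{\lambda-1}{\lambda+\|S\|}\Big)^2.$$

*Proof.* Let $r$ be the spectral radius of $\mathcal S$ on symmetric block diagonal matrices. Composing the maps in (10) shows that $r^2=\lambda_{\max}((\Sigma\circ\Sigma)G)$.

If $Q\ne0$, then $\tau\rho=\langle Q,\mathcal S(Q)\rangle=\operatorname{tr}Q^2(I-Q)^{-1}>\|Q\|_F^2$. Hence $\rho>0$ and $r>1$. Conversely, let $r>1$. The Perron–Frobenius theorem for cones gives $Y\succeq0$, $Y\neq0$, with $\mathcal S(Y)=rY$. For small $\epsilon>0$ we have $\epsilon Y\preceq\Psi(\epsilon Y)$, so $Q\ne0$.

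For the second claim, put $\epsilon=(\lambda-1)/(\lambda+\|S\|)$. The matrix $Y=\operatorname{diag}\big(\epsilon I,\ \epsilon\sum_tA_t/(1+\epsilon\|S\|)\big)$ satisfies $Y\preceq\Psi(Y)$. Thus $r_t\ge q_t\ge\epsilon$ in (2), while $\operatorname{tr}A_t\le\|S\|$. □

At or below the threshold, with Gaussian innovations and Assumption 2, no estimator improves asymptotically on reporting zero. When $\Sigma=I$, we also have $\lambda_{\max}(G)\ge T\operatorname{tr}\big[(T^{-1}\sum_tA_t)^2\big]$. So for a given average second moment, time variation in the instruments never makes the threshold harder to meet.

### 6.2 Instruments and Latent Loadings Together

Take (1) with $\Sigma=I$ and $C_t^\top C_t=NI_L$. Give the entries of $\Gamma$ variance $\kappa\pi/(NL)$, independently. Let $\eta$ be independent of $\Gamma$ and across units, with variance $\kappa(1-\pi)/N$ and autocorrelations $\varphi_{t,t'}$. Then $\kappa=\mathbb E|\beta_t|^2$ is the factor's eigenvalue, and $\pi$ is the share of loading variance due to instruments. Assumption 2 holds if $\kappa\log^3(NT)=o(L)$.

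With $\psi_{t,t'}=\operatorname{tr}(C_t^\top C_{t'})/(NL)$ measuring the persistence of the instruments,

$$G_{t,t'}=\kappa^2\left[\frac{\pi^2}L+\frac{2\pi(1-\pi)\varphi_{t,t'}\psi_{t,t'}+(1-\pi)^2\varphi_{t,t'}^2}N\right].$$

Instruments link every pair of dates, with weight $1/L$, however fast they turn over. Latent loadings link dates with weight $1/N$, and only while they persist.

Neither PCA nor least squares IPCA reaches this threshold in general. Suppose the instruments and $\eta$ are constant over time, the innovations are Gaussian, and $N,T,L$ grow proportionally. Then IPCA is PCA applied to $C_t^\top x_t/\sqrt N$. In dimension $d$, with unit noise and signal eigenvalue $k$, the leading sample eigenvector is asymptotically orthogonal to the signal when $k^2T/d<1$ (Paul 2007; Onatski 2012). Each method therefore needs the following index to exceed one.

| Method | Index | Value at $N=10L$, $\pi=1/4$, $\kappa^2T/N=0.8$ |
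|---|---|---|
| PCA | $\kappa^2T/N$ | 0.8 |
| Least squares IPCA | $\kappa^2T\{\pi+(1-\pi)L/N\}^2/L$ | 0.845 |
| Estimator (7), small $\omega$ | $\kappa^2T\{\pi^2/L+(1-\pi^2)/N\}$ | 1.25 |

At these values both existing methods return loadings that are asymptotically orthogonal to the truth. By Theorem 1 and Corollary 2, estimator (7) recovers a share of the common component that stays bounded away from zero.

# Appendix

## A Some Modular Lemmas

For $\alpha\in(0,1)$ write $V=V_\alpha$, $R=I-\alpha V\succ0$ and $\mathcal A(Y)=\alpha^2V\mathcal S(Y)V$. Equation (5) gives

$$V^{-1}R-\alpha\mathcal S(R)=(1-\alpha)D,\qquad I\preceq D^{1/2}VD^{1/2}\preceq(1-\alpha^2)^{-1}I. \tag{11}$$

The first identity implies $\mathcal A(R)\preceq\alpha RV=R-R^2$. Iterating,

$$\sum_{k\ge0}\mathcal A^k(R^2)\preceq R\preceq I. \tag{12}$$

### A.1 Proof of Lemma 1

The iterates of $\Psi$ increase with $s$, which gives monotonicity.

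We next prove a stability inequality. The positive map $\mathcal A$ satisfies $\mathcal A(R)\preceq R$ with $R\succ0$, so its spectral radius is at most one. It is similar to the self-adjoint map $Y\mapsto\alpha^2V^{1/2}\mathcal S(V^{1/2}YV^{1/2})V^{1/2}$. Letting $\alpha\uparrow1$, we get for symmetric $\Delta$

$$\langle\Delta,\mathcal S(\Delta)\rangle\le\|V_1^{-1/2}\Delta V_1^{-1/2}\|_F^2. \tag{13}$$

Let $Q'$ be the solution at level $1+h$. Put $\Delta=Q'-Q$ and $Y=V_1^{-1/2}\Delta V_1^{-1/2}$, so that $0\preceq Y\prec I$. Subtracting the two fixed point equations gives

$$Y+Y^2\preceq(I-Y)^{-1}-I=V_1^{1/2}\{\mathcal S(\Delta)+h\mathcal S(Q')\}V_1^{1/2}.$$

Taking traces gives $\operatorname{tr}Y\le2\tau$. Pairing with $Y$ and using (13) gives $\operatorname{tr}Y^3\le h\tau$. Also $V_1^{1/2}\mathcal S(Q)V_1^{1/2}=Q$, and $\operatorname{tr}Q^{3/2}\le\operatorname{tr}Q\le\tau$. By (13) and Hölder's inequality,

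$$\tau\{\rho(1+h)-\rho(1)\}\le2\operatorname{tr}YQ+\operatorname{tr}Y^2\le(2h^{1/3}+\sqrt{2h})\,\tau.\qquad\square$$

### A.2 Contraction Bounds

A *network* is a collection of arrays in which some indices are shared by two arrays and summed. List the arrays in any order. An index of an array is *incoming* if it is shared with an earlier array, and *outgoing* otherwise. The *cost* of an array is its operator norm as a map from incoming to outgoing indices.

Applying these maps in order, each tensored with an identity, produces the network. Its Frobenius norm is therefore at most the product of the costs.

The array $(B_a)_{ij}$ has one cell index and two matrix indices. Its cost is at most:

* $\sqrt\tau$, if all three indices are on the same side;
* $v$, if the cell index is alone on its side, by (4);
* $1$, if a matrix index is alone on its side and is multiplied by $D^{-1/2}$, because $\tilde S\preceq I$.

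**Lemma 3** (Crossings)**.** *Let $\|Y_j\|\le1$. Sum*

$$\operatorname{tr}(Y_0B_{a_1}\tilde Y_1B_{a_2}\cdots\tilde Y_{2k-1}B_{a_{2k}})$$

*over cell indices that agree according to a given pairing of $\{1,\dots,2k\}$. If the pairing has a crossing, the sum is at most $v^2\tau$ in absolute value.*

*Proof.* Let $j_1<j_2<j_3<j_4$, with $j_1$ paired to $j_3$ and $j_2$ to $j_4$. Use the order

$$1,\dots,j_2-1;\qquad j_3,j_3-1,\dots,j_2;\qquad j_3+1,\dots,2k.$$

The first and last arrays cost $\sqrt\tau$ each. At $j_3$ and $j_2$ the cell index is alone on its side, so each costs $v$. Every other array has one incoming and one outgoing matrix index, both carrying $D^{-1/2}$, and costs at most one. □

Define the *chains*

$$F_0=R,\qquad F_k(a_1,\dots,a_k)=(\alpha VB_{a_k})\cdots(\alpha VB_{a_1})R.$$

A chain has a row index, a column index and $k$ cell indices. Summing over the cell indices gives $\sum F_kF_k^\top=\mathcal A^k(R^2)$. So a chain whose row index is alone on its side costs at most one. By (12),

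$$\sum_{k\ge1}\|D^{1/2}F_k\|_F^2\le\operatorname{tr}\mathcal A(R)+\operatorname{tr}S\mathcal A(R)\le2\tau. \tag{14}$$

From here on, $C$ depends only on $\alpha$, $\bar m$ and the lengths of the chains.

**Lemma 4** (Chains)**.** *Suppose a nonempty set of cell indices of $D^{1/2}F_k$ is on one side, and all its other indices are on the other. Then its cost is at most $Cv$. The same holds for $F_k$.*

*Proof.* Transposition preserves costs, so let that set be incoming, and let $j$ be its smallest position. Order the copies of $B$ as $j,j+1,\dots,k$ and then $j-1,\dots,1$. Copy $j$ costs $v$.

By (11), each $V$ supplies a factor $D^{-1/2}$ to both of its neighbors, at bounded cost. At a position above $j$, the lone index is a matrix index, and both matrix indices carry this factor. At a position below $j$ the cell index is outgoing, so the lone index is the row index, which also carries it. These copies all have bounded cost. □

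## B Proofs for Section 4

### B.1 Proof of Proposition 1

For $\alpha<1$ we have

$$\mathsf E(D-\alpha W_{\rm free})^{-1}=V_\alpha. \tag{15}$$

To see this, truncate the Fock space to words of length at most $d$. Removing the vacuum leaves one copy of the truncation at $d-1$ for each letter $a$, attached to the vacuum through $B_a$. The Schur complement formula then reproduces the iteration of Section 2.3. The truncated resolvents converge at the vacuum by the Neumann series, since $\alpha\|\tilde W_{\rm free}\|<1$.

(a) By symmetry of $\nu$ and (15),

$$\int\frac{\alpha^2\lambda^2}{1-\alpha^2\lambda^2}\,d\nu=\operatorname{tr}DV_\alpha-n\le\tau.$$

Let $\alpha\uparrow1$.

(b) Put $\mathcal J(s,\alpha)=\operatorname{Tr}\log(I+sS-\alpha\sqrt s\,W_{\rm free})$, which vanishes at $s=0$. Let $\mathcal G$ be the inverse of the operator inside the logarithm, and let $V=\mathsf E\mathcal G$. By (5) and (15) at level $s$,

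$$\alpha\sqrt s\,\mathsf E[\mathcal GW_{\rm free}]=V(I+sS)-I=\alpha^2s\,V\mathcal S(V).$$

Hence

$$\partial_s\mathcal J=\operatorname{tr}SV-\tfrac12\alpha^2\langle V,\mathcal S(V)\rangle.$$

As $\alpha\uparrow1$, this converges boundedly to $\frac\tau2(1-\rho(s))$. On the other hand,

$$\mathcal J(1,\alpha)=\log\det D+\tfrac12\int\log(1-\alpha^2\lambda^2)\,d\nu,$$

because the two sides agree at $\alpha=0$ and have the same derivative. Monotone convergence gives the claim.

(c) We have $\mathbb E\|\tilde W\|_F^2\le\tau$ and

$$\mathbb E\|\tilde P\|_F^2=\sum_{a,a'}\mathbb E[\chi_a\chi_{a'}]\langle\tilde B_a,\tilde B_{a'}\rangle\le v^2\tau.$$

Since $|g'(\lambda)|\le C_g|\lambda|$, the Hoffman–Wielandt inequality gives

$$\mathbb E|\operatorname{tr}g(\tilde X)-\operatorname{tr}g(\tilde W)|\le C_g\,\mathbb E\big[(\|\tilde X\|_F+\|\tilde W\|_F)\|\tilde P\|_F\big]=o(\tau).$$

Let $\nu_W$ be the expected eigenvalue counting measure of $\tilde W$. By Wick's formula and Lemma 3, each moment of $\lambda^2d\nu_W/\tau$ differs by $O(v^2)$ from that of $\lambda^2d\nu/\tau$. The latter measures have mass at most one and support in $[-1,1]$. Along any subsequence on which they converge, the method of moments gives the former the same weak limit. Integrate the bounded continuous function $g(\lambda)/\lambda^2$. □

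### B.2 Proof of Proposition 2

Let colons denote Wick products of the errors. Define

$$E_k=\sum_{a_1,\dots,a_k}{:}e_{a_1}\cdots e_{a_k}{:}\,F_k(a_1,\dots,a_k),\qquad w_k=E_k\theta.$$

Wick polynomials of different degrees are orthogonal. One of degree $k$ has second moment at most $k!$ times the squared norm of its coefficients.

By (14), there is an integer $1\le m\le\lceil8/\varepsilon^2\rceil$ with

$$\|D^{1/2}F_m\|_F^2+\|D^{1/2}F_{m+1}\|_F^2\le\varepsilon^2\tau/2. \tag{16}$$

Put $U=I-V\succeq Q$, so that $R=\alpha U+(1-\alpha)I$. Since $V\succeq D^{-1}$, we have $\operatorname{tr}DU^2\le\operatorname{tr}DU\le\tau$. Define

$$p=\sum_{k=0}^mw_k,\qquad u=p-(1-\alpha)\theta=\alpha U\theta+\sum_{k=1}^mw_k.$$

Call a random array *negligible* if its expected squared norm is $o(\tau)$. We proceed in six steps.

**1. Second moments and part (a).** The matrix $\mathbb Ew_kw_k^\top$ is a sum over permutations matching the cell indices of two copies of $F_k$. The identity permutation gives $\mathcal A^k(R^2)$. Every other permutation gives a matrix of norm at most one, and its pairing has a crossing.

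Therefore $H=\mathbb Euu^\top$ can be written as $H_0+\Delta$, where

$$H_0=\alpha^2U^2+\sum_{k=1}^m\mathcal A^k(R^2)\preceq R,\qquad\|\Delta\|\le C,$$

and, by Lemma 3 and (11),

$$|\langle\Delta,D^{1/2}YD^{1/2}\rangle|\le Cv^2\tau\|Y\|. \tag{17}$$

Taking $Y=I$ and using (14) proves (a). The same argument gives $\mathbb E|\bar w_k|^2=\|D^{1/2}F_k\|_F^2+o(\tau)$. For symmetric $Z$ we have $\pm\mathcal S(Z)\preceq\|Z\|D$, so (17) also gives

$$|\langle\Delta,\mathcal S(Z)\rangle|\le Cv^2\tau\|Z\|. \tag{18}$$

**2. Action of the signal.** We claim that for a deterministic matrix $Y$,

$$\mathbb E|PY\theta-\mathcal S(Y)\theta|^2\le Cv^2\operatorname{tr}Y^\top SY. \tag{19}$$

Let $\iota_l$ denote coordinate vectors. Then $PY\theta=\sum_{i,j,l}\theta_i\theta_j\theta_l\,y_{ijl}$, where $i$ runs over the $\xi$ block, $j$ runs over the $\gamma$ block, and $y_{ijl}=\sum_a(B_a)_{ij}B_aY\iota_l$.

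In the terms with $l\in\{i,j\}$, write $\theta_l^2=1+(\theta_l^2-1)$. The constant parts add up to $\mathcal S(Y)\theta$. Each remaining term is a product of independent centered factors with bounded variances. Terms with different sets $\{i,j,l\}$ are uncorrelated, and at most two terms share a set. Finally, $\sum|y_{ijl}|^2\le v^2\sum_a\|B_aY\|_F^2$ by (4). This proves (19).

With $Y=I$, the orthogonality of $W\theta$ and $P\theta$ gives

$$\mathbb E|\tilde X\bar\theta|^2=\operatorname{tr}D^{-1}S+\operatorname{tr}D^{-1}S^2+o(\tau)\le2\tau+o(\tau).$$

This is the first claim of the proposition.

For $k\ge1$, apply Lemma 4 to all cell indices of $F_k$:

$$\mathbb E\|\mathcal S(E_k)\|_F^2\le Cv^2\sum_{i,j}\|\mathcal S(\iota_i\iota_j^\top)\|_F^2=Cv^2\sum_{a,a'}\langle B_a,B_{a'}\rangle^2\le Cv^4\tau. \tag{20}$$

Now use (19) conditionally on $e$, with $Y=\sum_{k\le m}E_k$. By (12), $\mathbb E\operatorname{tr}Y^\top SY\le C\tau$. Together with (20), this shows that $Pp-\mathcal S(R)\theta$ is negligible.

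**3. Action of the noise and part (b).** Multiplying a Wick product by $e_a$ either raises its degree or pairs $e_a$ with one of its factors. With $w_{-1}=0$, this gives

$$Ww_k=\alpha^{-1}V^{-1}w_{k+1}+\alpha\mathcal S(V)w_{k-1}+d_k.$$

The middle term pairs $e_a$ with position $k$, and $d_k$ collects the pairings with positions $j<k$. In the squared norm of the coefficients of such a term, that pair encloses position $k$, whose partner lies in the other copy of the chain. This is a crossing, so $D^{-1/2}d_k$ is negligible by Lemma 3.

Sum over $k\le m$, and use Step 2, (5) and (11). We obtain

$$(D-\alpha X)p=(1-\alpha)D\theta-V^{-1}w_{m+1}+\alpha^2\mathcal S(V)w_m+d,$$

where $D^{-1/2}d$ is negligible. Both $V^{-1}$ and $\mathcal S(V)$ lie between $0$ and $D$. By (16), the two boundary terms, multiplied by $D^{-1/2}$, have total second moment at most $\varepsilon^2\tau+o(\tau)$. Substituting $p=u+(1-\alpha)\theta$ proves (b).

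**4. Products of two chains.** For the rest of the proof, replace $F_0$ and $E_0$ by $\alpha U$. Then $u=\sum_{k\le m}E_k\theta$, and every chain has $\|D^{1/2}F_k\|_F^2\le2\tau$.

To expand $uu^\top$, write $\theta\theta^\top=I+(\theta\theta^\top-I)$. We call the column indices of the two chains *joined* in the first term and *open* in the second. Expand each product of Wick polynomials over partial matchings of their cell indices. This yields boundedly many terms, of four types:

* (I) columns open, and no cell indices matched;
* (II) columns open, and some cell indices matched;
* (III) columns joined, and some cell index unmatched;
* (IV) columns joined, and all cell indices matched.

Type (IV) terms add up to the mean. For symmetric $Z$,

$$\mathbb E\langle\theta\theta^\top-I,Z\rangle^2=2\|Z\|_F^2+\sum_i(\mathbb E\theta_i^4-3)Z_{ii}^2. \tag{21}$$

So in any linear function of $uu^\top$, each term has second moment at most $C$ times the squared norm of its coefficient network. In type (III), we label the chains so that the second has an unmatched cell index.

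**5. Part (d).** The matrix in question is $D^{-1/2}\sum_aB_auu^\top B_aD^{-1/2}$. Begin each network with the first chain, multiplied by $D^{1/2}$, and then its adjacent copy of $B$. These cost $C\sqrt\tau$ together.

In types (I) and (II), what remains is $D^{-1/2}B_aF_k$. By (11), it equals $D^{1/2}F_{k+1}$ up to a bounded left factor. Its incoming indices are $a$ and the matched cell indices, so it costs $Cv$ by Lemma 4.

In type (III), take next the other copy of $B$, at cost $v$. The second chain then has only its unmatched cell indices outgoing, and costs $Cv$.

So the matrix differs negligibly from its mean $D^{-1/2}\mathcal S(H_0+\Delta)D^{-1/2}$. The contribution of $H_0$ lies between $0$ and $\tilde S$, so its squared Frobenius norm is at most $\tau$. That of $\Delta$ has squared norm $\langle\Delta,\mathcal S(Z)\rangle$, where $Z=D^{-1}\mathcal S(\Delta)D^{-1}$ is bounded. This is $o(\tau)$ by (18), which proves (d).

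**6. Part (c).** Consider the vector $(u^\top B_au)_a=2\chi[\bar u\bar u^\top]$.

Type (IV) vanishes, because $H$ is block diagonal and $B_a$ is block off-diagonal. For type (II), order the network as first chain, second chain, $B$. The costs are $C\sqrt\tau$, $Cv$ and $v$. For type (III), order it as first chain, $B$, second chain. The costs are $C\sqrt\tau$, $1$ and $Cv$. Both types are therefore negligible.

The type (I) terms add up to $\langle\theta\theta^\top-I,Z_a\rangle$, where $Z_a=\sum_{j,k}{:}E_j^\top B_aE_k{:}$. We evaluate (21).

The diagonal entries of $Z_a$ are negligible. They vanish for $j=k=0$. If, say, $k\ge1$, Lemma 4 gives

$$\sum(\iota_i^\top F_j^\top B_aF_k\iota_i)^2\le Cv^2\sum|B_aF_j\iota_i|^2\le Cv^2\tau,$$

where the sums run over $i$ and all cell indices present.

Next, $\sum_a\mathbb E\|Z_a\|_F^2$ is a sum of networks with four chains. A copy $B$ links the rows of chains 1 and 2, and a copy $B'$ links the rows of chains 3 and 4. The two copies share the index $a$. The columns of chains 1 and 3 are joined, as are those of 2 and 4. The cell indices of chains 1 and 2 are matched bijectively with those of 3 and 4.

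Matchings that send chain 1 to 3 and chain 2 to 4 add up to $\langle H,\mathcal S(H)\rangle$. In any other matching we may assume, by symmetry, that a cell index links chains 1 and 4. There are two cases.

* A cell index also links chains 2 and 3. Use the order $1,4,B,2,B',3$, with chains 1 and 3 multiplied by $D^{1/2}$ and the compensating $D^{-1/2}$ placed on $B$ and $B'$. Up to constants, the costs are $\sqrt\tau,v,1,v,1,\sqrt\tau$.
* No cell index links chains 2 and 3. Use the order $1,4,2,3,B,B'$. Chains 2 and 3 have only their row index outgoing. Up to constants, the costs are $\sqrt\tau,v,1,1,v,\sqrt\tau$.

Each such network is $O(v^2\tau)$. Using (18) and $H_0\preceq R=\alpha U+(1-\alpha)I$,

$$\mathbb E|\chi[\bar u\bar u^\top]|^2=\tfrac12\langle H,\mathcal S(H)\rangle+o(\tau)\le\tfrac12\{\alpha^2\langle U,\mathcal S(U)\rangle+(1-\alpha^2)\tau\}+o(\tau).$$

For the cross term, integrate over $\theta$ first. Since $B_a$ has zero diagonal, no fourth cumulants appear. By (20) and $\mathbb E\|E_k\|_F^2\le C\tau$,

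$$\mathbb E\langle\chi[\bar u\bar u^\top],\chi\rangle=\tfrac12\sum_{k=0}^m\mathbb E\langle E_k,\mathcal S(E_k)\rangle=\tfrac12\alpha^2\langle U,\mathcal S(U)\rangle+o(\tau).$$

Finally, $U\succeq Q$ implies $\langle U,\mathcal S(U)\rangle\ge\rho\tau$. Therefore

$$\mathbb E|\chi[\bar u\bar u^\top]-\chi|^2\le\frac\tau2\{1-\alpha^2\rho+1-\alpha^2\}+o(\tau)\le\frac\tau2\{1-\rho+4(1-\alpha)\}+o(\tau).$$

This proves (c). □
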